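# Noisy Subspace Clustering at the Bayes Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data often lie near a union of low-dimensional subspaces, and subspace clustering asks which subspace generated each point. How much noise this task tolerates, and whether efficient algorithms tolerate as much as inefficient ones, has been open when the subspaces are numerous and arbitrarily placed. We answer both questions, given polynomially many samples, for $K$ subspaces of dimension $r\gtrsim\log K$ in $\mathbb R^d$ whose affinities are bounded away from one. For balanced clusters, the largest tolerable noise variance is of order $\sqrt{r/\log K}$ times the signal variance per direction, whatever the value of $d$. At every noise level, an algorithm running in time $\mathrm{poly}(d,K)$ comes within $K^{-1/4}$ of the error of the best classifier that knows the subspaces. The algorithm learns the density of the data by repeated principal component analysis in spaces of polynomials, and reads the subspaces off the Hessian of its logarithm.

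## 1 Introduction

In applications such as motion segmentation and face clustering, each group of observations varies along its own small set of directions. A standard model has $K$ unknown subspaces of $\mathbb R^d$ with orthonormal bases $U_1,\dots,U_K\in\mathbb R^{d\times r}$. Observations are generated as

$$x=\sqrt\lambda\,U_kz+g,\qquad z\sim\mathcal N(0,I_r),\quad g\sim\mathcal N(0,I_d),\tag{1.1}$$

where the label $k$ is random and hidden, and $\lambda$ is the signal-to-noise ratio per direction.

Soltanolkotabi, Elhamifar and Candès [1] gave an efficient method for the case where the noise has less energy than the signal, that is, $\lambda\gtrsim d/r$. They asked for the largest noise level that any algorithm, tractable or not, can handle. Later guarantees [2, 3] reach $\lambda\approx\sqrt{d/r}$, below which the inner product of two observations is dominated by noise.

A classifier that knows the subspaces can go much further. It needs only $\lambda\gtrsim\sqrt{\log K/r}$, because it can ignore the noise outside the subspace being tested. The difficulty is to learn the subspaces at this noise level. For arbitrary arrangements, moment methods use moments of order about $\log K$, and these have $d^{\Theta(\log K)}$ entries.

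We show that polynomial time is enough. The moments of (1.1) are averages of powers of quadratic forms. We construct a space of polynomials, of polynomial dimension, that nearly contains the $j$th powers of these forms. To do so, we multiply two spaces already found for exponents near $j/2$ and prune the product by principal component analysis. Estimating the moments inside these spaces gives the density of the data, from which we recover the parameters.

The argument allows arbitrary positive semidefinite signal covariances in place of $\lambda U_kU_k^\top$. Its density estimation part needs no separation and no bound on the number of components.

### 1.1 Related Work

**Noisy subspace clustering.** The methods of [1, 3] regress each point on the others, and that of [2] thresholds inner products. They need far fewer samples than ours, but tolerate less noise. We compare the conditions in Section 5.4.

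**Mixtures with unknown covariances.** Model (1.1) is a centered mixture of probabilistic principal component analyzers [4]. The running times of algorithms for general Gaussian mixtures [5, 6], and for centered ones [7], are superpolynomial in $K$. Polynomial time is known for smoothed or generic covariances, with $K$ bounded in terms of $d$ [8, 9]. Sum-of-squares methods for separated means [10, 11] need separation $K^{\Omega(1)}$ to run in polynomial time.

**Implicit moment methods.** The closest techniques are the following.

- Liu and Li [12] introduced the idea of handling moments of logarithmic order through recursively computed projections.
- Diakonikolas and Kane [13] combined it with Hermite expansions to estimate the density of spherical mixtures whose means lie in a ball of radius $O(\sqrt{\log K})$.

We use both ideas. More recent polynomial-time algorithms treat location mixtures [14] and mixtures of linear regressions [15]. In all these problems a component is described by a vector, and the relevant tensors have rank at most $K$. In (1.1), the order-$2j$ moment of a single component already has a flattening of rank $\binom{r+j-1}{j}$. We replace the rank bound by a Hilbert–Schmidt bound, and represent the moments by arithmetic circuits.

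**Deconvolution identities.** Cancelling Gaussian noise by adding imaginary noise is a classical device [16]. The formula we use for the Hessian of a log-density is a relative of Tweedie's formula [17].

## 2 Preliminaries

### 2.1 General notations

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Constants in $O(\cdot)$ are universal, and logarithms are natural. Running time counts operations on real numbers. We allow Gaussian sampling and treat symmetric eigendecomposition as a polynomial-time primitive.

### 2.2 Subspaces

Let $P_k=U_kU_k^\top$. The *affinity* of two subspaces is $\mathrm{aff}_{kk'}=\|P_kP_{k'}\|_F/\sqrt r$, the root mean square of the cosines of their principal angles. It satisfies

$$\|P_k-P_{k'}\|_F^2=2r\,(1-\mathrm{aff}_{kk'}^2).\tag{2.1}$$

### 2.3 Polynomials

Let $\mathcal H_m$ be the space of real homogeneous polynomials of degree $m$ in $d$ variables. Polynomials carry the Fischer inner product, in which monomials are orthogonal and $\|z^a\|^2=a_1!\cdots a_d!$. For $f\in\mathcal H_m$,

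$$f(s)=\big\langle f,\ (s^\top z)^m/m!\big\rangle.\tag{2.2}$$

Let $\gamma=\mathcal N(0,I_d)$, and let $\zeta=(g+\mathrm ig')/\sqrt2$ for independent $g,g'\sim\gamma$. We use three standard facts [18].

1. We have $\langle f,h\rangle=\mathbb E f(\zeta)\overline{h(\zeta)}$, and $\mathbb Ef(s+c\zeta)=f(s)$ for every scalar $c$.
2. The map $Wf(x)=\mathbb Ef(x+\mathrm ig)$ sends monomials to Hermite polynomials. It is an isometry onto a dense subspace of $L^2(\gamma)$, and it commutes with differentiation.
3. A real or complex polynomial $p$ of degree at most $m$ in Gaussian variables satisfies $(\mathbb E|p|^4)^{1/2}\le3^m\,\mathbb E|p|^2$.

We measure functions in the norm

$$\|F\|_*^2=\int\big(F^2+\|\nabla F\|^2+\|\nabla^2F\|_F^2\big)\,d\gamma .$$

By fact 2, $\|\sum_mWf_m\|_*^2=\sum_m(1+m^2)\|f_m\|^2$ for $f_m\in\mathcal H_m$.

### 2.4 Random variables

For a random element $X$ of a Euclidean space, define

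$$[X]=\sup_{\|w\|=1}\big(\mathbb E\langle w,X\rangle^2\big)^{1/2}.$$

This is a seminorm. It satisfies $\|\mathbb EX\|\le[X]$, and $[TX]\le\|T\|_2[X]$ for a fixed linear map $T$.

## 3 Model

We observe independent samples from

$$\sum_{k=1}^K\pi_k\,\mathcal N(0,I+A_k),\qquad A_k\succeq0,\quad\pi_k\ge\pi_{\min},\quad K\ge2.\tag{3.1}$$

The algorithm is given $K$, $\pi_{\min}$, and numbers $0<\Delta\le D$ such that

$$\|A_k\|_F\le D,\qquad\|A_k-A_{k'}\|_F\ge\Delta\quad(k\ne k').\tag{3.2}$$

Model (1.1) is the case $A_k=\lambda P_k$.

The *error* of a classifier is the probability that it mislabels a fresh sample, after a fixed permutation of the labels. The *Bayes error* $\mathrm{err}^\star$ is the least error achievable when all parameters are known. Given a target accuracy $0<\varepsilon\le1/2$, we write

$$\tau=\pi_{\min}\varepsilon/20,\qquad\Lambda=\log(1/\tau).$$

## 4 Three-Step Estimator

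The estimator works with rescaled covariances $B_k=\beta A_k$. The scale is chosen so that the rescaled components barely overlap, while their likelihood ratios with respect to $\gamma$ remain of moderate size. Set

$$\beta=\frac{\sqrt{512\Lambda}}{\Delta},\qquad b=\max(1,\beta),\qquad D_0=\beta D,\qquad\delta=\frac{\tau^4e^{-2D_0^2}}{12800}.\tag{4.1}$$

If $\beta<1$, we first replace every sample $x$, including any point to be classified, by $\sqrt\beta\,x+\sqrt{1-\beta}\,g$ with a fresh $g\sim\gamma$. In all cases, component $k$ now has law $\mathcal N(0,I+B_k/b)$.

The remaining parameters depend only on $d$, $b$, $D_0$ and $\delta$:

$$\begin{gathered}t=\lceil6D_0^2+3\log(1/\delta)+8\rceil,\qquad\eta=e^{-45t},\qquad\theta=7^{-t}\eta,\qquad R=\lceil\theta^{-2}\rceil,\\ V=e^t(12b)^{4t},\qquad n=\lceil300\,t\max(d,R)^4\,V\theta^{-2}\rceil.\end{gathered}\tag{4.2}$$

> **Algorithm 1.**
>
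> **Input:** $tn$ samples, divided into $t$ batches of size $n$.
>
> **Output:** estimates $(\hat\pi_k,\hat A_k)$ and a classifier.
>
> 1. *Initial estimates.* Replace each sample $x$ by $y=\sqrt b\,(x+\mathrm ig)$, with a fresh $g\sim\gamma$.
> 2. *Polynomial subspaces.* For $j=1,\dots,t$, use batch $j$ to find a space $\mathcal F_j\subseteq\mathcal H_{2j}$ of dimension at most $R$ and a moment estimate $\hat\Phi_j\in\mathcal F_j$. Assemble the likelihood ratio estimate $\hat L$.
> 3. *Parameters.* Evaluate $\nabla^2\log\hat L$ at random points and group the resulting matrices.

### 4.1 Initial estimates

Let $B$ be the random matrix equal to $B_k$ with probability $\pi_k$, and let $s\mid B\sim\mathcal N(0,B)$. Then $y$ has the law of $s+\sqrt{2b}\,\zeta$, with $\zeta$ independent of $s$. By fact 1, $p(y)$ is an unbiased estimate of $\mathbb Ep(s)$ for every polynomial $p$.

The quantities we want are

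$$\phi_j(B)=\frac{(z^\top Bz)^j}{2^jj!}\in\mathcal H_{2j},\qquad\Phi_j=\mathbb E\,\phi_j(B).$$

Let $L_B$ be the density of $\mathcal N(0,I+B)$ with respect to $\gamma$. Lemma A.2 shows that $L:=\mathbb EL_B=\sum_{j\ge0}W\Phi_j$.

### 4.2 Recovery of polynomial subspaces

Let $\mathcal G_1=\mathcal H_2$. For $j\ge2$, let

$$\mathcal G_j=\operatorname{span}\{fh:\ f\in\mathcal F_{\lfloor j/2\rfloor},\ h\in\mathcal F_{\lceil j/2\rceil}\}.$$

Take batch $j$, written $y_1,\dots,y_n$, and draw fresh copies $\zeta_1,\dots,\zeta_n$ of $\zeta$. On $\mathcal G_j$ define

$$\begin{aligned}\langle f,h\rangle_\circ&=\frac1n\sum_i\operatorname{Re}\big[f(\zeta_i)\overline{h(\zeta_i)}\big],\\ \hat\rho(f,h)&=\frac1n\sum_i\operatorname{Re}\big[f(y_i)h(y_i)\big],\\ \hat\mu(f)&=\frac1n\sum_i\operatorname{Re}f(y_i).\end{aligned}\tag{4.3}$$

Compute a basis of $\mathcal G_j$ that is orthonormal for $\langle\cdot,\cdot\rangle_\circ$, and diagonalize $\hat\rho$ in this basis. Let $\mathcal F_j$ be the span of the eigenvectors with the $R$ largest eigenvalues, or all of $\mathcal G_j$ if $\dim\mathcal G_j\le R$. Define $\hat\Phi_j\in\mathcal F_j$ by

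$$\langle\hat\Phi_j,f\rangle_\circ=\hat\mu(f)\qquad\text{for all }f\in\mathcal F_j.$$

Finally, draw fresh $g_1,\dots,g_n\sim\gamma$ and set

$$\hat\Psi=1+\sum_{j=1}^t\hat\Phi_j,\qquad\hat L(x)=\frac1n\sum_i\operatorname{Re}\hat\Psi(x+\mathrm ig_i).\tag{4.4}$$

**Representation.** The polynomials are never expanded into monomials. For $j\ge2$, each basis element of $\mathcal F_j$ is stored as a linear combination of at most $R^2$ products of earlier basis elements. One arithmetic circuit of size $O(Rd^2+tR^3)$ therefore evaluates all of them, and (4.3) requires only evaluations. Differentiating the circuit gives $\nabla\hat L$ and $\nabla^2\hat L$ at polynomial cost.

### 4.3 Parameter recovery

Where component $k$ dominates the rescaled mixture, $\nabla^2\log L$ is close to

$$M_k=I-(I+B_k)^{-1}.$$

Put $\hat M(x)=\nabla^2\log\hat L(x)$ wherever $\hat L(x)>0$. Draw $\xi_1,\dots,\xi_n\sim\gamma$. Let $\hat\nu$ be the measure on symmetric matrices that puts mass $\hat L(\xi_i)/n$ at $\hat M(\xi_i)$ for each $i$ with $\hat L(\xi_i)>0$. Using Frobenius distances, repeat the following for $k=1,\dots,K$.

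1. Among the atoms farther than $6\tau$ from all previously chosen atoms, choose one whose ball of radius $2\tau$ has the largest mass.
2. Let $\hat\pi_k$ be the mass of its ball of radius $6\tau$.
3. Clip its eigenvalues to $[0,1/5]$ to obtain $\hat M_k$. Set $\hat B_k=(I-\hat M_k)^{-1}-I$ and $\hat A_k=\hat B_k/\beta$.

The classifier is the maximum posterior rule for the weights $\hat\pi_k$ and the laws $\mathcal N(0,I+\hat B_k/b)$.

## 5 Results

### 5.1 Sample complexity and running time

**Theorem 5.1.** *Assume (3.1), (3.2) and $\Delta\ge100\sqrt\Lambda\,\max_k\|A_k\|_2$. The sample size and running time of Algorithm 1 are at most*

$$d^{O(1)}\Big(2+\frac{\Lambda}{\Delta^2}\Big)^{O(\Lambda D^2/\Delta^2)}.$$

*With probability at least $0.9$, after a permutation of the labels,*

$$\|\hat A_k-A_k\|_F\le\varepsilon\Delta,\qquad|\hat\pi_k-\pi_k|\le\varepsilon\pi_k\qquad\text{for all }k,$$

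*and the classifier has error at most $\mathrm{err}^\star+\varepsilon$. If also $\Delta^2\ge512\Lambda$, its error is at most $\varepsilon$.*

The proof is in Appendix C. For subspaces, the theorem takes the following form.

**Corollary 5.2.** *Fix $\alpha\in(0,1]$ and $c>0$. In model (1.1), with $\lambda$ and $r$ known, suppose that*

$$\mathrm{aff}_{kk'}^2\le1-\alpha\quad(k\ne k'),\qquad r\ge10^4\Lambda/\alpha,\qquad\lambda^2r\ge c\Lambda.$$

*Then Algorithm 1 uses $\mathrm{poly}(d,1/\pi_{\min},1/\varepsilon)$ samples and time. With probability at least $0.9$, it has error at most $\mathrm{err}^\star+\varepsilon$ and yields rank-$r$ projections with $\|\hat P_k-P_k\|_F\le2\varepsilon\sqrt r$. If $\lambda^2r\ge512\Lambda/\alpha$, the error is at most $\varepsilon$.*

*Proof.* By (2.1), Theorem 5.1 applies with $D=\lambda\sqrt r$ and $\Delta=\lambda\sqrt{\alpha r}$. Let $\hat P_k$ be a rank-$r$ projection nearest to $\hat A_k/\lambda$, obtained from its top $r$ eigenvectors. Then $\|\hat P_k-P_k\|_F\le2\|\hat A_k/\lambda-P_k\|_F$. ∎

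No genericity is assumed. For example, any two of the subspaces may share $99\%$ of their dimensions, and $K$ may be much larger than $d$.

### 5.2 Optimality

**Theorem 5.3.** *Fix $\alpha\in(0,1]$. In model (1.1), with $\lambda$ and $r$ known, let $K\ge16$, $\pi_k=1/K$, $\mathrm{aff}^2_{kk'}\le1-\alpha$ for $k\neq k'$, and $r\ge25000\,\alpha^{-1}\log K$.*

1. *If $\lambda^2r\le\frac12\log K$, then $\mathrm{err}^\star\ge1-K^{-1/4}$.*
2. *If $\lambda^2r\ge1280\,\alpha^{-1}\log K$, then error at most $K^{-1/4}$ is achievable.*
3. *For every $\lambda>0$, error at most $\mathrm{err}^\star+K^{-1/4}$ is achievable.*

*In parts 2 and 3, the algorithm uses $\mathrm{poly}(d,K)$ samples and time and succeeds with probability at least $0.9$.*

*Proof.* In part 1 we have $\lambda^2\le1/2$. By Jensen's inequality and (A.1),

$$1-\mathrm{err}^\star=\frac1K\int\max_kL_{\lambda P_k}\,d\gamma\le\frac1K\Big(\sum_k\int L_{\lambda P_k}^2\,d\gamma\Big)^{1/2}=\frac{(1-\lambda^2)^{-r/4}}{\sqrt K}\le\frac{e^{\lambda^2r/2}}{\sqrt K}\le K^{-1/4}.$$

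Now take $\varepsilon=K^{-1/4}$, so that $\Lambda\le\frac52\log K$. Corollary 5.2 with $c=1/5$ gives part 2, and gives part 3 when $\lambda^2r\ge\frac12\log K$. For smaller $\lambda$, part 1 shows that every classifier satisfies part 3. ∎

The critical signal-to-noise ratio is therefore $\lambda\asymp\sqrt{\log K/r}$ for every such arrangement. By part 3, restricting to polynomial time does not move the threshold even by a constant factor.

### 5.3 Density estimation

Theorem 5.1 rests on the following result, proved in Appendix B.

**Theorem 5.4.** *Let $D_0,b\ge1$ and $0<\delta\le1/2$. Let $B$ be any random matrix with $0\preceq B\preceq I/4$ and $\|B\|_F\le D_0$ almost surely. Given independent samples from the mixture $\mathbb E\,\mathcal N(0,I+B/b)$, the first two steps of Algorithm 1 with parameters (4.2) return $\hat L$ such that*

$$\|\hat L-\mathbb EL_B\|_*\le\delta$$

*with probability at least $0.98$. The sample size and running time are $d^{O(1)}(2b)^{O(D_0^2+\log(1/\delta))}$.*

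For $b=1$, this estimates the density of the samples to $L^1$ error $\delta$ in time $\mathrm{poly}(d,e^{D_0^2},1/\delta)$. The mixture may have infinitely many components.

### 5.4 Comparison with related work

The guarantees in [1, 2, 3] are stated for signals of fixed norm, and we translate them by matching signal energy. Remark C.3 shows that our subspace recovery guarantee also holds for signals uniform on a sphere. Logarithmic factors are omitted in the first two rows below.

| Method | Signal-to-noise ratio required |
|---|---|
| Robust sparse subspace clustering [1] | $\lambda\gtrsim d/r$ |
| Thresholding [2], Lasso [3] | at least $\lambda\gtrsim\sqrt{d/r}$ |
| Algorithm 1 | $\lambda\gtrsim\sqrt{\log K/r}$ |
| Any classifier, with known subspaces | $\lambda\gtrsim\sqrt{\log K/r}$ |

A preliminary projection onto the span of all the subspaces can replace $d$ by $\min(d,Kr)$ in the first two rows, which still leaves a polynomial gap. The results of [1, 2] also require affinities that are inverse logarithmic in the sample size, whereas we allow any constant below one.

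The price is a sample size that is a polynomial of large degree. We have not optimized this degree, and we do not claim that the algorithm is practical.

## 6 Conclusion

For subspaces of at least logarithmic dimension and with affinities bounded away from one, we have determined the order of the largest noise level at which clustering is possible with polynomially many samples. Polynomial time suffices to approach the Bayes error on both sides of this threshold. Three questions remain: the smallest sufficient sample size, the case $r\ll\log K$, and whether the exponent in the running time must grow as the affinity tends to one.

## A Polynomials and Gaussian likelihood ratios

Throughout Appendices A and B, we work under the assumptions of Theorem 5.4. Note that $D_0^2\le t/6$ and $t\ge8$.

**Lemma A.1.** *Multiplication, as a linear map $\mathcal H_m\otimes\mathcal H_{m'}\to\mathcal H_{m+m'}$, has norm at most $2^{(m+m')/2}$. If $X\in\mathcal H_m$ and $Y\in\mathcal H_{m'}$ are random, possibly dependent, and $\|Y\|\le c$ almost surely, then*

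$$[XY]\le2^{(m+m')/2}\,c\,[X].$$

*Proof.* Identify $f\in\mathcal H_m$ with its symmetric coefficient tensor $T_f$, so that $\|f\|^2=m!\,\|T_f\|_F^2$. Multiplication corresponds to symmetrization, which is an orthogonal projection of tensors. Its squared norm is therefore at most $\binom{m+m'}{m}\le2^{m+m'}$.

For the second claim, write a unit element of the tensor product as $w=\sum_aw_a\otimes e_a$, where $(e_a)$ is an orthonormal basis of $\mathcal H_{m'}$. By Cauchy–Schwarz,

$$\mathbb E\langle w,X\otimes Y\rangle^2\le c^2\sum_a\mathbb E\langle w_a,X\rangle^2\le c^2[X]^2.$$

Thus $[X\otimes Y]\le c[X]$, and we apply the multiplication map. ∎

**Lemma A.2.** *For $f\in\mathcal H_{2j}$ we have $\langle f,\phi_j(B)\rangle=\mathbb E[f(s)\mid B]$. Moreover, $L_B=\sum_jW\phi_j(B)$, and the following bounds hold.*

1. *For $0\le u\le2$, $\ \sum_ju^{2j}\|\phi_j(B)\|^2\le e^{u^2D_0^2}$.*
2. *For $1\le j\le t$, $\ \|\phi_j(B)\|\le e^{\sqrt{jt}}$.*
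3. *We have $\|L_B\|_*^2\le5e^{2D_0^2}$ and $\|\sum_{j>t}W\phi_j(B)\|_*\le\delta/3$.*

*Proof.* The first claim follows from (2.2) and the Gaussian moment formula $\mathbb E[(s^\top z)^{2j}\mid B]=(2j)!\,\phi_j(B)$.

For any matrix $C\succeq0$ with $\|C\|_2<1$, diagonalizing $C$ and integrating each coordinate gives

$$\int L_C^2\,d\gamma=\det(I-C^2)^{-1/2}.\tag{A.1}$$

By facts 1 and 2, $\int(Wf)L_C\,d\gamma$ is the mean of $f$ under $\mathcal N(0,C)$. This identifies all Hermite coefficients of $L_C$, so $L_C=\sum_jW\phi_j(C)$.

Take $C=uB$. Then $\phi_j(C)=u^j\phi_j(B)$. Part 1 follows from (A.1) and the bound $-\log(1-v)\le2v$ on $[0,1/2]$.

For part 2, take $u^2=j/t$. This gives $\|\phi_j(B)\|^2\le(et/j)^j\le e^{2\sqrt{jt}}$, because $1+\log v\le2\sqrt v$.

For part 3, use $1+4j^2\le5\cdot2^j$. Part 1 with $u=\sqrt2$ bounds $\|L_B\|_*^2$. With $u=2$, it bounds the squared norm of the tail by $5\cdot2^{-t}e^{4D_0^2}$, which is at most $\delta^2/9$ by (4.2). ∎

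The next lemma is the reason that pruning loses little. It uses $B\succeq0$ in an essential way, since the signal $s$ must be a real random vector.

**Lemma A.3.** *For $j\le t$, define $\rho(f,h)=\mathbb Ef(s)h(s)$ on $\mathcal H_{2j}$. This form is positive semidefinite, its Hilbert–Schmidt norm is at most $7^t$, and*

$$\mathbb E\langle f,\phi_j(B)\rangle^2\le\rho(f,f).$$

*Proof.* Positivity is clear. The displayed inequality is Jensen's inequality applied to $\langle f,\phi_j(B)\rangle=\mathbb E[f(s)\mid B]$.

Let $s'$ be an independent copy of $s$. By (2.2), in degrees $2j$ and $4j$,

$$\|\rho\|_{\mathrm{HS}}^2=\frac{\mathbb E(s^\top s')^{4j}}{(2j)!^2},\qquad\|\Phi_{2j}\|^2=\frac{\mathbb E(s^\top s')^{4j}}{(4j)!}.$$

Lemma A.2(1) with $u=1$ gives $\|\Phi_{2j}\|^2\le e^{D_0^2}$. Hence $\|\rho\|_{\mathrm{HS}}^2\le\binom{4j}{2j}e^{D_0^2}\le(16e)^t\le49^t$. ∎

**Lemma A.4.** *For every polynomial $p$ of degree at most $m$,*

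$$\mathbb E|p(y)|^2\le e^{D_0^2/2}(6b)^m\|p\|^2.$$

*Proof.* The density of a sample $x$ with respect to $\gamma$ is $\mathbb EL_{B/b}$. By Lemma A.2(1), its $L^2(\gamma)$ norm is at most $e^{D_0^2/2}$. If $x$ were drawn from $\gamma$, then $y$ would have the law of $\sqrt{2b}\,\zeta$. Cauchy–Schwarz and facts 3 and 1 give

$$\mathbb E|p(y)|^2\le e^{D_0^2/2}\big(\mathbb E|p(\sqrt{2b}\,\zeta)|^4\big)^{1/2}\le e^{D_0^2/2}\,3^m(2b)^m\|p\|^2.\qquad∎$$

## B Proof of Theorem 5.4

**Lemma B.1.** *With probability at least $0.99$, for every $j\le t$ and all $f,h\in\mathcal G_j$ of unit norm,*

$$|\langle f,h\rangle_\circ-\langle f,h\rangle|\le\theta,\qquad|\hat\rho(f,h)-\rho(f,h)|\le\theta,\qquad|\hat\mu(f)-\langle f,\Phi_j\rangle|\le\theta.\tag{B.1}$$

*Proof.* Condition on the levels before $j$. This fixes $\mathcal G_j$, whose dimension is at most $\max(d,R)^2$. Fix an orthonormal basis of $\mathcal G_j$.

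In this basis, each of the three errors is an array with at most $\max(d,R)^4$ entries. Each entry is a centered average of $n$ independent terms. Every term has variance at most $V$:

- For the first array, this follows from Cauchy–Schwarz and fact 3.
- For the other two, it follows from Lemma A.4 with $m\le4t$, together with the bound $\|fh\|^2\le2^{4t}$ of Lemma A.1.

By Markov's inequality, an array has Frobenius norm above $\theta$ with probability at most $\max(d,R)^4V/(n\theta^2)\le1/(300t)$. A union bound over the $3t$ arrays completes the proof. ∎

We assume (B.1) from now on. In particular, $\frac12\|f\|^2\le\|f\|_\circ^2\le2\|f\|^2$ on $\mathcal G_j$, so the construction of Section 4.2 is well defined. Let $\Pi_j$ be the orthogonal projection onto $\mathcal F_j$ for the Fischer inner product.

**Lemma B.2.** *Every unit $w\in\mathcal G_j$ orthogonal to $\mathcal F_j$ satisfies $\rho(w,w)\le32\eta$. Moreover, $\|\hat\Phi_j-\Pi_j\Phi_j\|\le4\eta$.*

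*Proof.* For the first claim, we may assume $\dim\mathcal G_j>R$. By Lemma A.3, the $(R+1)$th eigenvalue of $\rho$ on $\mathcal G_j$ is at most $7^t/\sqrt R\le\eta$. So on a subspace of codimension $R$,

$$\hat\rho(f,f)\le2\eta\|f\|^2\le4\eta\|f\|_\circ^2.$$

By the Courant–Fischer theorem, all eigenvalues discarded by the algorithm are at most $4\eta$. Hence every $w'\in\mathcal G_j$ that is $\circ$-orthogonal to $\mathcal F_j$ satisfies

$$\rho(w',w')\le4\eta\|w'\|_\circ^2+\theta\|w'\|^2\le6\eta\|w'\|_\circ^2.$$

Write $w=f+w'$ with $f\in\mathcal F_j$ and $w'$ of this kind. Then $\|w'\|_\circ^2\le\|w\|_\circ^2\le2$. Since $\langle w,f\rangle=0$, we also have

$$\tfrac12\|f\|^2\le\|f\|_\circ^2=\langle w,f\rangle_\circ\le\theta\|f\|,$$

so $\|f\|\le2\theta$. Therefore

$$\rho(w,w)\le2\rho(w',w')+2\rho(f,f)\le24\eta+8\cdot7^t\theta^2\le32\eta.$$

For the second claim, let $v=\hat\Phi_j-\Pi_j\Phi_j\in\mathcal F_j$. Since $\langle\Phi_j,v\rangle=\langle\Pi_j\Phi_j,v\rangle$, (B.1) gives

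$$\tfrac12\|v\|^2\le\|v\|_\circ^2=\hat\mu(v)-\langle\Pi_j\Phi_j,v\rangle_\circ\le\theta(1+\|\Phi_j\|)\|v\|.$$

The claim follows from $\|\Phi_j\|\le e^{D_0^2/2}\le7^t$. ∎

In the next lemma the spaces $\mathcal F_j$ are held fixed, and $[\cdot]$ refers to the randomness of $B$.

**Lemma B.3.** *For $1\le j\le t$, the quantity $e_j=[(I-\Pi_j)\phi_j(B)]$ satisfies $e_j\le6\sqrt\eta\,e^{20\sqrt{jt}}$.*

*Proof.* Let $\Pi_j'$ be the orthogonal projection onto $\mathcal G_j$, and abbreviate $\phi_j=\phi_j(B)$. Lemmas A.3 and B.2 give

$$[(\Pi_j'-\Pi_j)\phi_j]\le\sqrt{32\eta}\le6\sqrt\eta.\tag{B.2}$$

Since $\mathcal G_1=\mathcal H_2$, this proves the case $j=1$.

For $j\ge2$, put $p=\lfloor j/2\rfloor$ and $q=\lceil j/2\rceil$. Then $\binom jp\phi_j=\phi_p\phi_q$, and

$$\phi_p\phi_q=(\Pi_p\phi_p)(\Pi_q\phi_q)+\big((I-\Pi_p)\phi_p\big)\phi_q+(\Pi_p\phi_p)\big((I-\Pi_q)\phi_q\big).$$

The first term belongs to $\mathcal G_j$. We bound the other two by Lemmas A.1 and A.2(2), and add (B.2). This gives

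$$e_j\le6\sqrt\eta+2^je^{\sqrt{jt}}(e_p+e_q).$$

We have $p,q\le2j/3$, $\ 20\sqrt{2/3}<16.4$, and $2^{j+1}\le e^{2\sqrt{jt}}$. By induction,

$$e_j\le6\sqrt\eta\,\big(1+e^{19.4\sqrt{jt}}\big)\le6\sqrt\eta\,e^{20\sqrt{jt}}.\qquad∎$$

*Proof of Theorem 5.4.* Since $\|(I-\Pi_j)\Phi_j\|\le e_j$, Lemmas B.2 and B.3 give $\|\hat\Phi_j-\Phi_j\|\le10\sqrt\eta\,e^{20t}$. Hence

$$\Big\|\sum_{j=1}^tW(\hat\Phi_j-\Phi_j)\Big\|_*^2\le100\,t(1+4t^2)e^{-5t}\le e^{-2t}\le\delta^2/9.$$

Adding the tail bound of Lemma A.2(3), averaged over $B$, gives $\|W\hat\Psi-L\|_*\le2\delta/3$. In particular, $\|W\hat\Psi\|_*\le e^t$.

It remains to account for the average in (4.4). Conditionally on $\hat\Psi$, its terms are independent with mean $W\hat\Psi$. If $p$ is $\hat\Psi$ or one of its partial derivatives, then $p$ has degree at most $2t$. Fact 1 then gives $\mathbb E|p(x+\mathrm ig)|^2\le4^t\|p\|^2$ for independent $x,g\sim\gamma$. Summing over derivatives of order at most two,

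$$\mathbb E\|\hat L-W\hat\Psi\|_*^2\le4^te^{2t}/n\le\delta^2/900.$$

So $\|\hat L-W\hat\Psi\|_*\le\delta/3$ with probability at least $0.99$. With Lemma B.1, this proves the error bound.

The algorithm uses $tn$ samples and $\mathrm{poly}(d,t,R,n)$ operations. By (4.2), both are $d^{O(1)}(2b)^{O(t)}$. ∎

## C Proof of Theorem 5.1

Since $4\sqrt{512}<100$, the assumptions and (4.1) give

$$0\preceq B_k\preceq I/4,\qquad\|B_k\|_F\le D_0,\qquad\Delta_{kk'}^2:=\|B_k-B_{k'}\|_F^2\ge512\Lambda\quad(k\ne k').$$

Also $D_0\ge1$ and $K\le1/\pi_{\min}\le1/(40\tau)$. Theorem 5.4 therefore applies, and we condition on an outcome with $\|\hat L-L\|_*\le\delta$.

We have $0\preceq M_k\preceq I/5$. The identity $M_k-M_{k'}=(I+B_k)^{-1}(B_k-B_{k'})(I+B_{k'})^{-1}$ gives

$$\tfrac{16}{25}\Delta_{kk'}\le\|M_k-M_{k'}\|_F\le\Delta_{kk'}.\tag{C.1}$$

Let $p_k$ be the Lebesgue density of $\mathcal N(0,I+B_k)$.

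**Lemma C.1.** *Let $p,p'$ be the densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$, where $I\preceq\Sigma,\Sigma'\preceq\frac54I$. Put $\kappa=\|\Sigma-\Sigma'\|_F$. Then*

$$\int\sqrt{pp'}\le e^{-\kappa^2/32},\qquad\|p-p'\|_1\le\tfrac{10}9\kappa.$$

*Proof.* The eigenvalues $v_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ lie in $[4/5,5/4]$ and satisfy $\frac{16}{25}\kappa^2\le\sum_i(1-v_i)^2\le\kappa^2$. Gaussian integration shows that $H=\int\sqrt{pp'}$ satisfies

$$H^4=\prod_i\Big(1-\frac{(1-v_i)^2}{(1+v_i)^2}\Big).$$

Thus $1-\frac{25}{81}\kappa^2\le H^4\le\exp(-\frac{16}{81}\cdot\frac{16}{25}\kappa^2)\le e^{-\kappa^2/8}$. The second claim follows from $\|p-p'\|_1\le2\sqrt{1-H^2}\le2\sqrt{1-H^4}$. ∎

**Lemma C.2.** *Draw $k$ with probability $\pi_k$, and then $x\sim p_k$. With probability at least $1-\tau$, we have $\hat L(x)>0$ and $\|\hat M(x)-M_k\|_F\le\tau$.*

*Proof.* We first consider the true likelihood ratio. Let $w_{k'}(x)$ be the posterior probability of label $k'$. Since $L_{B_k}(x)$ is proportional to $\exp(x^\top M_kx/2)$,

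$$\nabla^2\log L(x)=\sum_{k'}w_{k'}(x)M_{k'}+\operatorname{Cov}_{k'\sim w(x)}(M_{k'}x).$$

The Frobenius norm of a covariance matrix is at most its trace. Therefore

$$\|\nabla^2\log L(x)-M_k\|_F\le\sum_{k'\ne k}w_{k'}(x)\,\Gamma_{kk'}(x),$$

where $\Gamma_{kk'}(x)=\|M_{k'}-M_k\|_F+\|(M_{k'}-M_k)x\|^2$. A centered Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. With (C.1), this gives $(\int p_k\Gamma_{kk'}^2)^{1/2}\le4\Delta_{kk'}^2$.

Next, $\pi_kp_kw_{k'}\le\min(p_k,p_{k'})$. By Cauchy–Schwarz and Lemma C.1,

$$\int\pi_kp_kw_{k'}\Gamma_{kk'}\le\Big(\int\sqrt{p_kp_{k'}}\Big)^{1/2}\Big(\int p_k\Gamma_{kk'}^2\Big)^{1/2}\le4\Delta_{kk'}^2e^{-\Delta_{kk'}^2/64}\le200\,e^{-\Delta_{kk'}^2/128}\le200\tau^4.$$

Summing over pairs gives $\mathbb E\|\nabla^2\log L(x)-M_k\|_F\le200K^2\tau^4\le\tau^2/4$. So this distance is at most $\tau/2$ with probability at least $1-\tau/2$.

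We now pass to $\hat L$. For a function $F$, write $|F|_x=(F(x)^2+\|\nabla F(x)\|^2+\|\nabla^2F(x)\|_F^2)^{1/2}$. Set

$$u=\frac{|\hat L-L|_x}{L(x)},\qquad m=\frac{|L|_x}{L(x)}\ge1.$$

The law of $x$ is $L\,d\gamma$, so $\mathbb Eu\le\delta$ and $\mathbb Em\le\|L\|_*\le\sqrt5\,e^{D_0^2}$. With probability at least $1-\tau/2$,

$$u\le4\delta/\tau\le1/2,\qquad m\le4\sqrt5\,e^{D_0^2}/\tau.$$

On this event $\hat L(x)\ge L(x)/2>0$, and both $\|\nabla\hat L/\hat L-\nabla L/L\|$ and $\|\nabla^2\hat L/\hat L-\nabla^2L/L\|_F$ are at most $4mu$. Using $\nabla^2\log F=\nabla^2F/F-(\nabla F/F)(\nabla F/F)^\top$, we obtain

$$\|\hat M(x)-\nabla^2\log L(x)\|_F\le4mu+4mu(2m+4mu)\le20m^2u\le\frac{6400\,e^{2D_0^2}\delta}{\tau^3}=\frac\tau2.\qquad∎$$

*Proof of Theorem 5.1.* **Masses of the groups.** Let $S_k$ be the closed ball of radius $\tau$ about $M_k$. Let $S_0$ be the complement of the union of these balls, and put $\pi_0=0$. By (C.1), the centers are at distance at least $1>10\tau$ from each other.

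The expected value of $\hat\nu(S_k)$ is the integral of $\max(\hat L,0)$ over $\{\hat M\in S_k\}$ with respect to $\gamma$. Here we assign points with $\hat L\le0$ to $S_0$. Replacing $\max(\hat L,0)$ by $L$ changes this integral by at most $\delta\le\tau$. By Lemma C.2, the resulting number is within $\tau$ of $\pi_k$.

The variance of $\hat\nu(S_k)$ is at most $\frac1n\int\hat L^2d\gamma\le4e^{D_0^2}/n$. Since $n\ge e^{90t}$ and $t\ge\max(6D_0^2,12\Lambda)$, Chebyshev's inequality shows that with probability at least $0.99$,

$$|\hat\nu(S_k)-\pi_k|\le3\tau\qquad(k=0,\dots,K).\tag{C.2}$$

We assume this event. The total failure probability is at most $0.03$.

**Parameters.** Suppose that fewer than $K$ atoms have been chosen, and that they lie within $3\tau$ of distinct centers. Call these centers matched, and let $M_k$ be an unmatched one. Then $\hat\nu(S_k)\ge\pi_{\min}-3\tau>3\tau$. Every atom in $S_k$ is eligible, and its ball of radius $2\tau$ contains $S_k$.

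The next chosen atom therefore has a ball of radius $2\tau$ with mass greater than $3\tau\ge\hat\nu(S_0)$. This ball meets some $S_{k'}$ with $k'\ge1$, so the atom lies within $3\tau$ of $M_{k'}$. Since the atom is eligible, $M_{k'}$ was unmatched. Its ball of radius $6\tau$ contains $S_{k'}$ and meets none of the other balls $S_1,\dots,S_K$.

Clipping is the Frobenius projection onto the convex set $\{0\preceq M\preceq I/5\}$, which contains every $M_k$. After relabelling, (C.2) and the identity behind (C.1) give

$$|\hat\pi_k-\pi_k|\le6\tau,\qquad\|\hat B_k-B_k\|_F\le\tfrac{25}{16}\cdot3\tau\le5\tau.$$

Since $6\tau\le\varepsilon\pi_k$ and $5\tau/\beta\le\varepsilon\Delta$, the parameter bounds follow.

**Classification.** Let $q_k$ and $\hat q_k$ be the densities of $\mathcal N(0,I+B_k/b)$ and $\mathcal N(0,I+\hat B_k/b)$. Lemma C.1 gives $\|q_k-\hat q_k\|_1\le6\tau$. If $\hat k$ maximizes $\hat\pi_k\hat q_k(x)$, then

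$$\max_k\pi_kq_k(x)-\pi_{\hat k}q_{\hat k}(x)\le\sum_k|\pi_kq_k(x)-\hat\pi_k\hat q_k(x)|.$$

Integrating, the error of our classifier exceeds the Bayes error of the mixture $\sum_k\pi_kq_k$ by at most $6K\tau+6\tau\le0.6\,\varepsilon$. There are two cases.

- If $\beta\ge1$, this mixture is (3.1), so the error is at most $\mathrm{err}^\star+\varepsilon$.
- If $\beta\le1$, that is, $\Delta^2\ge512\Lambda$, then $q_k=p_k$. By Lemma C.1, the Bayes error of this mixture is at most $\sum_{k\ne k'}\int\min(p_k,p_{k'})\le K^2\tau^{16}\le\tau$. The error of our classifier is then at most $\varepsilon$.

**Cost.** By (4.1) and (4.2), $t=O(\Lambda D^2/\Delta^2)$ and $b\le23(1+\Lambda/\Delta^2)$. The third step takes time polynomial in $d$, $K$, $n$ and the circuit size. The total cost is $d^{O(1)}(2b)^{O(t)}$, which is the stated bound. ∎

**Remark C.3 (signals of fixed norm).** Suppose that $z$ in (1.1) is uniform on the sphere of radius $\sqrt r$. The signal mean of every $p\in\mathcal H_{2j}$ is then its Gaussian mean multiplied by

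$$a_j=\prod_{i=0}^{j-1}(1+2i/r)^{-1}\le1.$$

Dividing $\hat\rho$ by $a_{2j}$ and $\hat\mu$ by $a_j$ in (4.3) restores their expectations. Lemma A.4 still holds, because the Hermite components of the sample density only shrink. Under the assumptions of Corollary 5.2 we have $t=O(r)$, so $1/a_{2t}=e^{O(t)}$. Lemma B.1 therefore holds after multiplying $n$ by $e^{O(t)}$. The samples enter the analysis of the parameter estimates only through that lemma, so the subspace recovery guarantee of Corollary 5.2 is unchanged.
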